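# How Many Iterations Does Cross-Validated RIVAL Need? Sharp Bounds for Orthogonal Folds

Claude

*Autonomous unpublished manuscript*

**Abstract**—RIVAL is a reweighted Lasso with a damped weight update. We determine how fast it can remove irrelevant variables when its regularization parameter is chosen by K-fold cross-validation and reused unchanged on the full data. We assume Gaussian noise, regressors that are orthogonal within each fold, a least squares start, and a sparse system whose non-zero coefficients exceed a fixed multiple of \(\sigma\sqrt{\log p/n}\). As the number \(p\) of regressors grows, with boundedly many of them relevant, the undamped algorithm needs order \((\log p)^{1/6}\) iterations to select correctly with non-vanishing probability. An explicit damping sequence reduces this to \((1+o(1))(\log\log p)^2/(24\log\log\log p)\). No deterministic damping sequence does better, even in the constant. We also give matching bounds on the number of false selections when many coefficients are small.

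## I. INTRODUCTION

This paper concerns the number of iterations needed to select variables in the system

\[ y=X\beta^*+v, \tag{1}\]

where \(X\in\mathbb R^{n\times p}\) and \(v\) is noise. The goal is to find the set \(A^*=\{j:\beta_j^*\ne0\}\), whose size is denoted by \(d\). The RIVAL algorithm of Bai, Li and Kump [1] (see also [2]) repeatedly solves the weighted Lasso [3], [4]

\[ \min_\beta\ \|y-X\beta\|^2+\lambda\sum_j w_j|\beta_j|. \tag{2}\]

After iteration \(i\), it discards the zero coefficients and moves each remaining weight a fraction \(q(i)\) of the way to \(1/|\beta_j|\). The undamped case \(q\equiv1\) is the multi-step adaptive Lasso [6], a close relative of reweighted \(\ell_1\) minimization [5].

The theorem of [1] treats orthogonal regressors and a suitably growing deterministic \(\lambda\). It states that the index set is correct after some number \(k_0\) of iterations if \(\sum q(i)=\infty\). It does not quantify \(k_0\) or distinguish between damping sequences. With a well chosen \(\lambda\), a single adaptive Lasso step is already consistent [4]. The advantage of iterating reported in [1], however, was observed with \(\lambda\) chosen by cross-validation. We ask how small the number of iterations can be under that tuning, and how much damping can help.

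Existing iteration bounds for reweighted Lasso methods, such as [7], [8], are upper bounds for a prescribed \(\lambda\). Prediction-based tuning is known to be inconsistent in fixed dimension for subset selection [9] and for the Lasso [10], [11]. An upper bound on the size of the cross-validated Lasso model in high dimension is given in [12], and cross-validation of the adaptive Lasso is studied numerically in [13]. To our knowledge, no published result determines the effect of the iteration count or the damping on cross-validated selection.

Our approach is as follows. For orthogonal regressors, every version of RIVAL traces the same path of index sets as \(\lambda\) varies. The versions differ in how much of a coefficient survives when it lies just above the removal threshold. If little survives, a false selection barely affects prediction, and cross-validation admits many of them. That shrinkage leads to over-selection is a familiar idea [14]. Here we show that one number measuring this survival determines the order of the false selection count, and we then optimize that number over all damping sequences.

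## II. CROSS-VALIDATED RIVAL ALGORITHM

We state the algorithm and the assumptions, followed by the bounds. We use the least squares start, which [1] suggests for speed.

**RIVAL with \(k\) iterations and \(K\)-fold cross-validation:** Fix \(q(1),\dots,q(k-1)\in[0,1]\), and put \(q(0)=1\).

*Step 1:* Let \(\beta(0)\) be the least squares estimate, and set \(w_j(1)=1/|\beta_j(0)|\).

*Step 2:* For \(i=1,\dots,k\), let \(\beta(i)\) solve (2) with weights \(w(i)\). Permanently remove each variable with \(\beta_j(i)=0\). If \(i<k\), update the other weights by
\[ w_j(i+1)=q(i)/|\beta_j(i)|+(1-q(i))w_j(i). \]

*Step 3:* Split the data into folds \((X_l,y_l)\), \(l=1,\dots,K\). Let \(\beta^{-l}(\lambda)\) be the output of Steps 1–2 without fold \(l\). Choose \(\hat\lambda\) to minimize \(\sum_l\|y_l-X_l\beta^{-l}(\lambda)\|^2\) over \(\lambda\ge0\).

*Step 4:* Run Steps 1–2 on all the data with \(\lambda=\hat\lambda\). Call the resulting index set \(\hat A\).

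Write \(L=\log p\). Limits are taken as \(p\to\infty\), with \(K\ge2\) and \(\epsilon_0\in(0,1)\) fixed. All other quantities may depend on \(p\), but \(k\) and \(q\) do not depend on the data.

**(A1)** The noise is \(N(0,\sigma^2I)\). The folds have equal size, and \(X_l^TX_l=(n/K)I\) for every \(l\).

**(A2)** \(1\le d\le p^{1-\epsilon_0}\), and \(|\beta_j^*|\ge12K\sigma\sqrt{L/n}\) for \(j\in A^*\).

Under (A1), the column factors \(\xi_j\) of [1] equal one, so they are omitted above. Define

\[ F=|\hat A\setminus A^*|,\qquad D=1+\frac{\sigma^2L}{n}\sum_{j\in A^*}\frac1{(\beta_j^*)^2}. \]

Thus \(F\) counts false selections, and \(D\le1+d\) measures the number of small coefficients. We write \(U\gtrsim_Pa\) if \(a/U\) is bounded in probability, and \(U\asymp_Pa\) if \(U/a\) is as well.

The following damping sequences will attain the lower bounds. Take integers \(k_1\ge2\) and \(k_2\ge1\), and a number \(\nu\in(0,1)\). Put
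\[ k=k_1+k_2+1,\quad x=\frac1{4\cos^2(\pi/(k_1+3))},\quad \alpha=\nu^{1/k_2},\quad \rho_i=x\alpha^{i-k_1}, \]
and set

\[ q(i)=\begin{cases}1,& i<k_1,\\ (1-\alpha)\rho_i^2/(x-\rho_i+\rho_i^2),& k_1\le i<k-1,\\ \rho_i^2/(x-\rho_i+\rho_i^2),& i=k-1.\end{cases} \tag{3}\]

These values lie in \((0,1]\) because \(\rho_i\le x\) for \(i\ge k_1\).

**Theorem 2.1:** Assume (A1) and (A2). Then \(P(\hat A\supseteq A^*)\to1\), and the following hold.

(a) For every \(k\) and every damping sequence,
\[ 1+F\ \gtrsim_P\ 1+\frac DL+\frac D{k^3}+q(k-1)\frac{DL}{k^6}. \]

(b) Without damping,
\[ 1+F\ \asymp_P\ 1+\frac DL+\frac{DL}{k^6}. \]

(c) If \(k\ge(\log L)^2\), a sequence of the form (3), depending only on \(k\) and \(p\), gives
\[ 1+F\ \asymp_P\ 1+\frac DL+\frac D{k^3}. \]

The same bounds hold for the false selections of each training fit \(\beta^{-l}(\hat\lambda)\).

**Theorem 2.2:** Assume (A1), (A2) and that \(D\) is bounded. Fix \(\epsilon\in(0,1)\), and put
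\[ k^*=\frac{(\log\log p)^2}{24\log\log\log p}. \]

(a) Without damping, \(P(\hat A=A^*)\) tends to \(0\) if \(k/L^{1/6}\to0\), and to \(K/(K+1)\) if \(k/L^{1/6}\to\infty\).

(b) If \(k\le(1-\epsilon)k^*\), then \(P(\hat A=A^*)\to0\) for every damping sequence.

(c) If \(k\ge(1+\epsilon)k^*\), a sequence of the form (3) gives \(P(\hat A=A^*)\to K/(K+1)\).

No choice of \(k\) and \(q\) gives a limit superior above \(K/(K+1)\).

Several remarks are in order.

- The iterations are needed only because \(\lambda\) is cross-validated. Under the same assumptions, \(k=1\) with \(\lambda=8\sigma^2L\) finds \(A^*\) with probability tending to one.

- The case \(k=1\) is the adaptive Lasso, which here coincides with the non-negative garrote [4]. It makes order \(D\log p\) false selections. The theorems therefore separate RIVAL from both methods in this setting.

- A damping sequence that stays bounded away from zero cannot improve the order in Theorem 2.1(b). Even \(q(i)=1/i\) needs at least order \(L^{1/7}\) iterations. The exponential saving requires very small final steps.

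- The value \(K/(K+1)\) comes from the asymptotic independence of Gaussian maxima [16]. The contribution of Theorem 2.2 is the number of iterations needed to reach it.

- We use the unnormalized criterion (2), as in [1]. Dividing the loss by the sample size would raise the removal threshold in Step 4. Theorem 2.1 would still describe the training fits, but neither theorem would describe the refit.

## III. EXAMPLES

We apply the theorems to three models satisfying (A1) and (A2). The entries below are proved asymptotic orders, and no simulation is involved. A coefficient is called small if its magnitude is \(12K\sigma\sqrt{L/n}\).

*Model 1 (large effects):* All non-zero coefficients have magnitude at least \(\sigma\). Since \(n\ge Kp\), we have \(D\to1\).

*Model 2 (some small effects):* There are \(d\asymp L^a\) non-zero coefficients, all small, with \(0<a<1\) fixed. Then \(D\asymp L^a\).

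*Model 3 (many small effects):* There are \(d\ge L\) non-zero coefficients, all small. Then \(D\asymp d\).

| Model | \(1+F\) at \(k=1\) | Best possible \(1+F\) | Iterations to reach it, undamped | Iterations to reach it, best damping |
|---|---|---|---|---|
| 1 | \(L\) | \(1\) | \(L^{1/6}\) | \((\log L)^2/\log\log L\) |
| 2 | \(L^{1+a}\) | \(1\) | \(L^{(1+a)/6}\) | \(L^{a/3}\) |
| 3 | \(dL\) | \(d/L\) | \(L^{1/3}\) | \(L^{1/3}\) |

TABLE I. ORDERS OF FALSE SELECTIONS AND OF NECESSARY AND SUFFICIENT ITERATION COUNTS.

The saving from damping is exponential in Model 1, polynomial in Model 2, and at most a constant factor in Model 3.

## IV. CONCLUDING REMARKS

For orthogonal folds and Gaussian noise, we have found how far the iteration count of cross-validated RIVAL can be reduced by damping. The thresholds grow very slowly, so they should not be read as prescriptions for small problems such as those simulated in [1]. The lower bounds do not cover data-dependent damping or schemes that change \(\lambda\) between iterations. Correlated regressors and the uniform initial weights of [1] are also not treated.

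## V. APPENDIX

Throughout, \(p\) is large, and \(c,C\) denote positive constants depending at most on \(K\) and \(\epsilon_0\). Lemmas 5.1–5.3 study the iteration. Lemmas 5.4–5.6 study cross-validation.

Consider a run on \(n'\) data points with Gram matrix \(n'I\). For one coordinate, put \(z=\sqrt{n'}\beta_j(0)/\sigma\) and \(x=\lambda/(2\sigma^2z^2)\). Problem (2) is solved by soft thresholding at \(\lambda w_j/(2n')\). Hence \(\beta_j(i)=r_i\beta_j(0)\) until removal, where \(q_i=q(i)\) and

\[ r_0=1,\qquad r_{i+1}=r_i-q_i\frac{G_i}{r_i},\qquad G_i=x-r_i+r_i^2. \tag{4}\]

Removal occurs at the first \(i\) with \(r_i\le0\). With \(\alpha_i=r_{i+1}/r_i\) and \(a_i=q_ix/r_i^2\), substitution gives

\[ G_{i+1}=\big((1-q_i)\alpha_i+a_i\big)G_i. \tag{5}\]

A step with \(q_i=0\) changes nothing. We delete such steps in the proofs of Lemmas 5.1 and 5.2, whose bounds only weaken when \(k\) increases. The slow passage of (4) near \(r=1/2\) is the classical behavior near a tangent bifurcation [15].

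**Lemma 5.1:** There is an \(x_*\) such that the variable survives \(k\) iterations exactly when \(x<x_*\). It satisfies
\[ 1\ge x_*\ge\bar x_k:=\frac1{4\cos^2(\pi/(k+2))}\ge\frac14+\frac1{4k^2}, \]
with \(x_*=\bar x_k\) in the undamped case. On \([0,x_*]\) we have \(r_0\ge r_1\ge\dots\ge r_k\), and each \(1-r_i\), \(i\ge1\), is a power series \(x+\cdots\) with non-negative coefficients. Moreover, \(r_k(x_*)=0\).

*Proof:* Put \(u_i=1-r_i\). Then \(u_1=x\) and \(u_{i+1}=(1-q_i)u_i+q_ix/(1-u_i)\). Suppose that \(u_i\) has the stated form and equals one at \(x_i\). Then \(u_{i+1}\) has that form on \([0,x_i)\) and tends to infinity at \(x_i\). It therefore equals one at a unique \(x_{i+1}<x_i\). Take \(x_*=x_k\le x_1=1\).

By (5), \(G_i\ge0\) until removal. Thus \(r_i\ge r_{i+1}\ge1-x/r_i\), and induction shows that the undamped orbit lies below every other orbit. For \(x=1/(4\cos^2\phi)\), the undamped orbit is
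\[ r_i=\frac{\sin((i+2)\phi)}{2\cos\phi\,\sin((i+1)\phi)}. \]
When \(\phi=\pi/(k+2)\), it first vanishes at \(i=k\). Finally, \(\bar x_k-1/4=\tfrac14\tan^2(\pi/(k+2))\ge1/(4k^2)\). ∎

Define \(h(s)=r_k(sx_*)\) on \([0,1]\), and \(h(s)=0\) for \(s>1\). Then

\[ h(s)=1-\sum_{a\ge1}c_as^a\quad(0\le s\le1),\qquad c_a\ge0,\quad\sum_ac_a=1,\quad c_1>\tfrac14. \tag{6}\]

The number that governs cross-validation is
\[ \gamma=h(1-1/L). \]
Since \(h\) is concave on \([0,1]\), we have \(1/L\le\gamma\le1\). We also write
\[ \Pi_k(\nu)=\nu(2-\nu^{1/k})^k=\big(1-(1-\nu^{1/k})^2\big)^k\le1. \]

**Lemma 5.2:** For every damping sequence and every \(\nu\in(0,1)\),
\[ \gamma\le\nu+\frac{32k^3\Pi_k(\nu)}{L\nu},\qquad \gamma\sqrt{q_{k-1}}\le\frac{128k^3}{L}. \]

*Proof:* Evaluate the orbit at \(x=x_*\), and let \(f_i=-\partial r_i/\partial x\) there. Each \(r_i\) is concave in \(x\) and is at least \(r_k\), so

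\[ \gamma\le r_i+f_i/L\qquad(1\le i\le k). \tag{7}\]

Differentiating (4) gives \(f_{i+1}=(1-q_i+a_i)f_i+q_i/r_i\).

We have \(1/(4k^2)\le G_i\le x\le1\) and \(1-\alpha_i=q_iG_i/r_i^2\le a_i\). Therefore
\[ (2-\alpha_i)\big((1-q_i)\alpha_i+a_i\big)-(1-q_i+a_i)=(1-\alpha_i)a_i-(1-q_i)(1-\alpha_i)^2\ge0. \]

Also, \(q_i\le16r_i^2\). This is trivial if \(r_i>1/4\). Otherwise \(G_i\ge(r_i-\frac12)^2\ge1/16\), and \(q_iG_i/r_i^2\le1\). In particular, \(q_i/r_i\le4\).

Dividing the recursion for \(f_i\) by (5) now yields
\[ \frac{f_{i+1}}{G_{i+1}}\le(2-\alpha_i)\frac{f_i}{G_i}+16k^2. \]
Since \(f_0=0\), \(G_i\le1\) and \(1\le2-\alpha_l\le2\), we obtain

\[ f_i\le32k^3\prod_{l=0}^{i-2}(2-\alpha_l). \tag{8}\]

Choose the first \(i\) with \(r_i\le\nu\). The numbers \(\alpha_0,\dots,\alpha_{i-2}\) have product \(r_{i-1}>\nu\). Pad them with ones to obtain \(k\) numbers. By the arithmetic-geometric mean inequality, their mean is at least \(\nu^{1/k}\). The same inequality then bounds the product in (8) by \((2-\nu^{1/k})^k\). With (7), this proves the first claim.

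For the second claim, take \(i=k\). As \(2-\alpha_l\le1/\alpha_l\), (8) gives \(f_k\le32k^3/r_{k-1}\le128k^3/\sqrt{q_{k-1}}\). Apply (7) with \(r_k=0\). ∎

**Lemma 5.3:** Without damping, \(\gamma\asymp\min\{1,k^3/L\}\). For the sequence (3),
\[ \gamma\ge c\min\Big\{\nu,\ \frac{k_1^3\Pi_{k_2}(\nu)}{L\nu}\Big\}. \]

*Proof:* In the undamped case, the upper bound follows from Lemma 5.2. For the lower bound, note that \(r_k(\bar x_k)=0\), \(r_k(\bar x_{k+1})=\bar x_{k+1}>1/4\), and \(\bar x_k-\bar x_{k+1}\le C/k^3\). The bound follows because \(r_k\) is concave and decreasing.

Now use (3), with \(x=\bar x_{k_1+1}\in(1/4,0.39)\). The orbit satisfies \(r_i=\rho_i\) for \(k_1\le i<k\), and \(r_k=0\). Hence \(x_*=x\).

Let \(\tilde r_i\) be the orbit at \(\tilde x=x(1-1/L)\). Put \(\Delta_i=\tilde r_i-r_i\), so that \(\Delta_k=\gamma\). The power series in Lemma 5.1 gives \(\Delta_{k_1}\ge x-\tilde x\). The undamped bound for \(k_1+1\) iterations then gives

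\[ 2\Delta_{k_1}\ge\tilde r_{k_1}-\tilde x\ge\tfrac14\big(1-\tilde x/\tilde r_{k_1}\big)\ge c\min\{1,k_1^3/L\}. \tag{9}\]

Subtracting the two recursions gives
\[ \Delta_{i+1}\ge\Delta_i\Big(1+q_i\frac{x-r_i\tilde r_i}{r_i\tilde r_i}\Big). \]
For \(i\ge k_1\) we have \(r_i\tilde r_i\le x\). Thus \(\Delta_i\) is non-decreasing in this range and is at most \(\gamma\).

We may suppose that \(\gamma\le\nu/16\), since otherwise the claim holds. Then \(r_i+\tilde r_i\le1\) for \(i\ge k_1\), so \(x-r_i\tilde r_i\ge G_i\). For \(k_1\le i<k-1\), it follows that
\[ \frac{\Delta_{i+1}}{\Delta_i}\ge1+(1-\alpha)\frac{r_i}{\tilde r_i}\ge(2-\alpha)\Big(1-\frac{(1-\alpha)\gamma}{r_i}\Big). \]
The terms \((1-\alpha)\gamma/r_i\) sum to at most \(\gamma/(x\nu)\le1/4\). Hence \(\gamma\ge\frac34\Delta_{k_1}(2-\alpha)^{k_2}\). Since \((2-\alpha)^{k_2}=\Pi_{k_2}(\nu)/\nu\ge1\), (9) completes the proof. ∎

We turn to cross-validation. Reparametrize \(\lambda\) by \(t^2=\lambda/(2\sigma^2x_*)\). The standardized output is \(b_t(z)=z\,h(t^2/z^2)\), and a variable is retained exactly when \(|z|>t\).

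Put \(\theta_j=\sqrt{n(K-1)/K}\,\beta_j^*/\sigma\). By (A1), there are independent standard normal variables \(g_{jl}\) such that the rescaled least squares estimates from fold \(l\), from its complement, and from all the data are
\[ V_{jl}=\theta_j+\sqrt{K-1}\,g_{jl},\qquad Z_{jl}=\frac{\sum_{i\ne l}V_{ji}}{K-1},\qquad Z_{j0}=\frac{\sum_iV_{ji}}{\sqrt{K(K-1)}}. \]
Every \(Z_{jl}\), \(0\le l\le K\), has variance one. Up to a positive factor and an additive constant, the criterion in Step 3 is \(\Psi=S+Q\), where \(Q=R-2W\) and
\[ S(t)=\sum_{j\in A^*}\sum_{l=1}^K(b_t(Z_{jl})-V_{jl})^2, \]
\[ R(t)=\sum_{j\notin A^*}\sum_{l=1}^Kb_t(Z_{jl})^2,\qquad W(t)=\sum_{j\notin A^*}\sum_{l=1}^Kb_t(Z_{jl})V_{jl}. \]
The function \(\Psi\) is continuous and eventually constant, so it has a minimizer. Let \(\hat t\) be the minimizer corresponding to \(\hat\lambda\).

Put \(\tau=2\sqrt L\), \(T_l=\max_{j\notin A^*}|Z_{jl}|\) and \(T=\max_{1\le l\le K}T_l\). Let \(\mathcal E\) be the event that all \(|g_{jl}|\) and all \(|Z_{jl}-EZ_{jl}|\) are at most \(\tau\). A union bound gives \(P(\mathcal E)\ge1-C/p\).

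**Lemma 5.4:** On \(\mathcal E\), we have \(\hat t\le T\le\tau\) and \(\hat A\supseteq A^*\). Moreover, for \(0\le s\le t\le\tau\),

\[ c(D-1)\frac{t^4-s^4}{L}\le S(t)-S(s)\le C(D-1)(t^2-s^2). \tag{10}\]

*Proof:* Fix \(j\in A^*\), let \(S_j\) be its contribution to \(S\), and drop the index \(j\) elsewhere. By symmetry assume \(\theta>0\). By (A2), \(\theta\ge4K\tau\). Thus \(z_0=\min_{l\ge1}Z_l\ge7\tau\), and each \(Z_l\asymp\theta\).

Let \(\bar Z\) be the mean of \(Z_1,\dots,Z_K\). Then \(Z_l-V_l=K(Z_l-\bar Z)\). For \(t\le z_0\), (6) gives
\[ e_l:=Z_l-b_t(Z_l)=\sum_ac_at^{2a}Z_l^{1-2a}. \]
Expanding the squares yields
\[ S_j(t)-S_j(0)=\sum_le_l^2+2K\sum_ac_a\kappa_at^{2a},\qquad \kappa_a=\sum_l(\bar Z^{1-2a}-Z_l^{1-2a})(Z_l-\bar Z). \]
Since \(z^{1-2a}\) decreases in \(z\), the mean value theorem gives \(0\le\kappa_a\le4K(2a-1)\tau^2z_0^{-2a}\).

Thus \(S_j(t)-S_j(0)\) is a power series in \(t^2\) with non-negative coefficients, and its \(t^4\) coefficient is at least \(c/\theta^2\). For \(t\le\tau\le z_0/7\), termwise differentiation bounds its derivative with respect to \(t^2\) by \(C\tau^2/\theta^2\). Summing over \(j\) proves (10), because \(L\sum_{j\in A^*}\theta_j^{-2}\asymp D-1\).

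The series also shows that \(S_j(t)>S_j(\tau)\) for \(\tau<t\le z_0\). For \(t>z_0\), some training fit removes \(j\), so
\[ S_j(t)\ge(\theta-\sqrt K\tau)^2>K(2+\sqrt K)^2\tau^2\ge S_j(\tau). \]
Consequently \(S(t)>S(T)\) for all \(t>T\). Since \(Q\) vanishes on \([T,\infty)\), we get \(\hat t\le T\). Finally, \(|Z_{j0}|>\tau\) for every \(j\in A^*\). ∎

Let \(g\) be standard normal, and put
\[ m=p-d,\qquad N(t)=mP(|g|>t),\qquad J=\gamma\sqrt L,\qquad\Lambda=1+D/J^2. \]
Define \(t_0\) by \(N(t_0)=p^{1-\epsilon_0/2}\). Then \(t_0\asymp\sqrt L\), \(N(\tau)\le1/p\), and \(\Lambda L=o(N(t_0))\). The normal hazard rate lies between \(t\) and \(t+1/t\), so

\[ \tfrac12(t^2-s^2)\le\log\frac{N(s)}{N(t)}\le t^2-s^2\qquad(1\le s\le t). \tag{11}\]

**Lemma 5.5:** The following hold uniformly for \(t_0\le t\le\tau\).

(i) If \(\zeta=t(|z|-t)>0\), then \(cJ\min\{1,\zeta\}\le|b_t(z)|\le CJ(1+\zeta)^2\).

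(ii) We have \(mEb_t(g)^2\asymp J^2N(t)\) and \(mEb_t(g)^4\le CJ^4N(t)\). For \(M\ge1\), with probability at least \(1-C/M\), the relation \(R(t)\asymp J^2N(t)\) holds simultaneously for all \(t\ge t_0\) with \(N(t)\ge M\).

(iii) We have \(E\sup_{s\ge t}|W(s)|\le CJ\sqrt{N(t)}\). Also, there is a \(Y=O_P(1)\) such that \(R/2-Y\le Q\le3R/2+Y\) on all of \([0,\infty)\).

*Proof:* (i) Put \(\delta=1-t^2/z^2\). Then \(\zeta/(t^2+\zeta)\le\delta\le2\zeta/t^2\). Concavity and monotonicity of \(h\) give
\[ \gamma\min\{1,L\delta\}\le h(1-\delta)\le\gamma\max\{1,L\delta\}. \]
Combine these bounds with \(t\le|z|\le t(1+\zeta)\) and \(t^2\asymp L\).

(ii) Given \(|g|>t\), the variable \(\zeta=t(|g|-t)\) has density proportional to \(\exp(-\zeta-\zeta^2/(2t^2))\). Together with (i), this gives the moment bounds.

Independence across \(j\) gives \(\operatorname{Var}R(t)\le CJ^4N(t)\). By Chebyshev's inequality, \(R(t)\) is within a factor of two of its mean except with probability \(C/N(t)\). Take a union bound over the levels \(N(t)=2^{-i}N(t_0)\ge M/2\), and use the monotonicity of \(R\) between them.

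(iii) Let \(R_l,W_l\) be the contributions of fold \(l\). Conditionally on \((Z_{jl})_j\), the process \(W_l\) is centered Gaussian. As \(t\) increases, \(b_t(z)\) keeps its sign and decreases in magnitude. Hence, conditionally,
\[ E(W_l(s)-W_l(t))^2\le(K-1)|R_l(s)-R_l(t)|. \]
We use the Sudakov–Fernique inequality [17]: of two separable centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Compare \(\pm W_l(t)\) with Brownian motion at time \((K-1)R_l(t)\). Since \(W_l\) eventually vanishes, we obtain, conditionally,
\[ E\sup_{t:R_l(t)\le a}|W_l(t)|\le C\sqrt a. \]
Taking \(a=R_l(t)\) and using Jensen's inequality proves the first claim.

Put \(Y_l=\sup_t(2|W_l(t)|-R_l(t)/2)\). If \(Y_l>a\), then for some \(i\ge0\) the supremum of \(2|W_l|\) over \(\{R_l\le2^{i+1}a\}\) exceeds \(2^{i-1}a\). Markov's inequality, summed over \(i\), gives \(P(Y_l>a)\le C/\sqrt a\). Take \(Y=\sum_lY_l\). ∎

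**Lemma 5.6:** For every \(k\) and every damping sequence, \(N(\hat t)\asymp_P\Lambda\). If \(\Lambda\to1\), then \(N(\hat t)/N(T)\to1\) in probability.

*Proof:* Since \(P(\mathcal E)\to1\), we may use Lemma 5.4. Define \(t_1\) by \(N(t_1)=\Lambda\). As \(J^2\Lambda\ge D\ge1\), Lemma 5.5 gives \(Q(t_1)=O_P(J^2\Lambda)\).

*Upper bound.* Consider \(t\ge t_0\) with \(u=N(t)/\Lambda\ge M\). By (10), (11) and Lemma 5.5, outside an event of probability \(C/M+o(1)\),
\[ \Psi(t)-\Psi(t_1)\ge J^2\Lambda\big(cu-C\log u-O_P(1)\big), \]
where the \(O_P(1)\) term does not depend on \(t\). For \(t<t_0\), the inequality \(R(t)\ge R(t_0)\) similarly gives
\[ \Psi(t)-\Psi(t_1)\ge J^2\big(cN(t_0)-C\Lambda L-O_P(\Lambda)\big). \]
For large \(M\), both right sides are positive with probability close to one. Thus \(N(\hat t)=O_P(\Lambda)\).

*Lower bound.* By passing to subsequences, it suffices to treat three cases.

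*Case 1: \(\Lambda\) is bounded.* We have \(N(\hat t)\ge N(T)\), and a union bound gives \(P(N(T)\le\delta)\le K\delta\).

*Case 2: \(\Lambda\to\infty\) and \(D\ge2\).* Here \(J^2\Lambda\asymp D\asymp D-1\). Suppose that \(t\le\tau\) and \(N(t)\le\delta\Lambda\), with \(\delta<1\). Then (10), (11) and \(Q\ge-Y\) give
\[ \Psi(t)-\Psi(t_1)\ge D\big(c\log(1/\delta)-O_P(1)\big). \]
For small \(\delta\), this excludes all such \(t\) with probability close to one.

*Case 3: \(\Lambda\to\infty\) and \(D<2\).* Now \(J\to0\) and \(\Lambda\asymp J^{-2}\). For fixed \(a\in(0,1)\), define \(t[a]\) by \(N(t[a])=a/J^2\). We first show that \(Q\) is likely to be negative at one of finitely many such points.

The variable \(W(t)\) is a sum of \(m\) independent copies of the centered variable \(U(t)=\sum_lb_t(Z_l)V_l\), taken with \(\theta=0\). Fix \(l\ne l'\), and condition on the \(g_i\) with \(i\ne l,l'\). Then \(b_t(Z_l)V_{l'}\) and \(b_t(Z_{l'})V_l\) are independent and identically distributed, so their product has non-negative mean. The cross terms of \(EU(t)^2\) are therefore non-negative. Since \(Z_l\) and \(V_l\) are independent, Lemma 5.5(ii) gives
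\[ \operatorname{Var}W(t[a])\asymp a,\qquad mEU(t[a])^4\le CJ^2a\to0. \]
Thus Lyapunov's condition holds.

For \(a'<a\), we have \(mP(U(t[a'])\ne0)\le Ka'/J^2\). Hölder's inequality with exponents \(2,4,4\) gives
\[ |\operatorname{Cov}(W(t[a']),W(t[a]))|\le C\sqrt{a'}\,(J^2a)^{1/4}(a'/J^2)^{1/4}. \]
The correlation is therefore at most \(C(a'/a)^{1/4}\) in absolute value.

Given \(\eta>0\), choose \(I\) with \(P(g\le1)^I<\eta/2\). Consider the points \(t[\omega^i]\), \(1\le i\le I\), for a small fixed \(\omega>0\). Every subsequential limit of the standardized vector \((W(t[\omega^i]))_i\) is Gaussian, with correlations at most \(C\omega^{1/4}\) in absolute value. If \(\omega\) is small enough, some coordinate thus exceeds one with probability at least \(1-\eta-o(1)\).

By Lemma 5.5(ii), \(R(t[\omega^i])\le C\omega^i\) for all \(i\le I\) with probability tending to one. Decreasing \(\omega\) if necessary, we conclude that with probability at least \(1-\eta-o(1)\), some \(i\le I\) satisfies
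\[ Q(t[\omega^i])\le C\omega^i-2c\,\omega^{i/2}\le-c\,\omega^{I/2}=:-\kappa. \]

On the other hand, Lemma 5.5(iii) shows that \(Q>-\kappa\) on \([t[\delta],\infty)\) with probability at least \(1-C\sqrt\delta/\kappa\). Choose \(\delta<\omega^I\) with \(C\sqrt\delta/\kappa<\eta\). Since \(S\) increases on \([0,\tau]\), we get \(N(\hat t)>\delta/J^2\) with probability at least \(1-2\eta-o(1)\). This finishes the lower bound.

*The case \(\Lambda\to1\).* Now \(D=o(J^2)\), and \(N(\hat t)/N(T)=O_P(1)\) by the bounds above. Using \(\Psi(\hat t)\le\Psi(T)\), \(Q(T)=0\), (10) and (11), we get
\[ R(\hat t)/2\le Y+S(T)-S(\hat t)=O_P(D)=o_P(J^2). \]
Fix \(\delta\in(0,1)\). With probability tending to one, \(T-\delta/\sqrt L\) lies in \([t_0,\tau]\), and Lemma 5.5(i) then gives \(R(T-\delta/\sqrt L)\ge c\delta^2J^2\). Since \(R\) is non-increasing, \(\sqrt L(T-\hat t)\to0\) in probability. The claim follows from (11). ∎

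**Proof of Theorem 2.1:** Lemma 5.4 gives \(P(\hat A\supseteq A^*)\to1\). By Lemma 5.6, for small \(\delta\) we have \(\delta\Lambda\le N(\hat t)\le\Lambda/\delta\) with probability close to one. On this event,
\[ F=\#\{j\notin A^*:|Z_{j0}|>\hat t\} \]
lies between two binomial variables with means \(\delta\Lambda\) and \(\Lambda/\delta\). The inequalities of Markov and Chebyshev give

\[ 1+F\asymp_P\Lambda=1+\frac D{L\gamma^2}. \tag{12}\]

The same argument applies to each training fit, with \(Z_{jl}\) in place of \(Z_{j0}\).

If \(k^3<L\), Lemma 5.2 with \(\nu=\sqrt{k^3/L}\) gives \(\gamma\le33\sqrt{k^3/L}\). This bound is trivial if \(k^3\ge L\). Together with \(\gamma\le1\) and the second bound of Lemma 5.2, it proves (a). Part (b) follows from (12) and Lemma 5.3.

For (c), use (3) with \(k_1=\lfloor k/2\rfloor\), \(k_2=k-k_1-1\ge k/3\), and \(\nu=\min\{1/2,\sqrt{k^3/L}\}\). Since \(\nu\ge L^{-1/2}\), Bernoulli's inequality gives
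\[ \Pi_{k_2}(\nu)\ge1-\frac{(\log L)^2}{4k_2}\ge\frac14. \]
Lemma 5.3 then gives \(\gamma\ge c\nu\). With (12) and (a), this proves (c). ∎

**Proof of Theorem 2.2:** For \(j\notin A^*\), the correlations among \(Z_{j0},\dots,Z_{jK}\) lie in \([0,\varrho]\), where \(\varrho=\sqrt{(K-1)/K}<1\). Considering their sum and difference shows that two of these variables both exceed \(t\) in magnitude with probability at most \(2e^{-t^2/(1+\varrho)}\). This is \(o(1/m)\) when \(t^2\sim2L\). Hence, for fixed \(s_0,\dots,s_K>0\),
\[ P\big(N(T_l)>s_l\text{ for all }l\big)=\Big(1-\frac{\sum_ls_l+o(1)}m\Big)^m\to e^{-\sum_ls_l}. \]
Thus \(N(T_0),\dots,N(T_K)\) converge jointly to independent exponential variables, and \(P(T_0\le T)\to K/(K+1)\).

On \(\mathcal E\), we have \(\hat A=A^*\) exactly when \(T_0\le\hat t\). Since \(\hat t\le T\), the last statement of the theorem follows. As \(D\) is bounded, (12) and Lemma 5.6 also give
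\[ P(\hat A=A^*)\to0\quad\text{if }J\to0,\qquad P(\hat A=A^*)\to\frac K{K+1}\quad\text{if }J\to\infty. \]

Without damping, \(J\asymp\min\{\sqrt L,k^3/\sqrt L\}\) by Lemma 5.3. This proves (a).

Put \(\ell=\log L\), so that \(k^*=\ell^2/(24\log\ell)\). If \(k'\sim ak^*\) for a fixed \(a>0\), and \(\log(1/\nu)\sim\ell/2\), then

\[ (k')^3=\ell^{6+o(1)},\qquad\Pi_{k'}(\nu)=\exp\Big(-(1+o(1))\frac{\ell^2}{4k'}\Big)=\ell^{-6/a+o(1)}. \tag{13}\]

For (b), append steps with \(q=0\) so that \(k=\lfloor(1-\epsilon)k^*\rfloor\), and take \(\nu=L^{-1/2}/\log\ell\). Lemma 5.2 and (13) give
\[ J\le\frac1{\log\ell}+\ell^{\,6-6/(1-\epsilon)+o(1)}\to0. \]

For (c), use (3) with \(k_2=\lceil(1+\epsilon/2)k^*\rceil\), \(k_1=k-k_2-1\ge\epsilon k^*/3\), and \(\nu=L^{-1/2}\log\ell\). Lemma 5.3 and (13) give
\[ J\ge c\min\big\{\log\ell,\ \ell^{\,6-6/(1+\epsilon/2)+o(1)}\big\}\to\infty. \qquad∎\]
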